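\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\A{\mathcal{A}}\def\B{\mathcal{B}}\def\E{\mathcal{E}}
\def\F{\mathcal{F}}\def\X{\mathcal{X}}\def\HH{\mathcal{H}}
\def\TT{\mathbb{T}}\def\ZZ{\mathbb{Z}}\def\R{\mathbf{R}}
\def\Ind{\mathbb{I}}\def\e{\varepsilon}\def\o{\omega}
\def\mes{\mathrm{mes}\,}

\title{Spectrum degeneracy without a spectral gap: a lower bound for
recovery and prediction of signals from $\ell_\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper considers filters with summable impulse response and bounded inputs.
It asks when a pointwise bound on the transfer function guarantees that the
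outputs are predictable or recoverable. It is shown that a continuous bound
does so only if it vanishes on an interval. Below any other continuous
non-negative bound, there is a non-negative transfer function that converts a
signal tending to zero at $\pm\infty$ into the unit impulse, so that even one
missing output value cannot be recovered. In a second example, where no bound
is prescribed, the transfer function vanishes outside a set of arbitrarily
small measure, and the input belongs to $\ell_p$ for all $p>2$. The first
result implies that the sets of simple invariance for the Wiener algebra are
exactly the closed nowhere dense sets.

\medskip\noindent
{\bf Key words}: bounded signals, spectrum degeneracy, data recovery,
prediction, pseudo-measures.
\end{abstract}

\section{Introduction}
For signals of finite energy, predictability and recoverability are decided by
the size of the spectrum. Consider the outputs of a filter with a bounded
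transfer function $w$ and inputs from $\ell_2$. By the criteria of Szeg\H{o}
and Kolmogorov \cite{Kol}, these outputs are determined by their past if and
only if $\log|w|\notin L_1$. One missing value is determined by the other
values if and only if $1/w\notin L_2$. Both properties survive any decrease of
$|w|$, and both hold if $w$ vanishes on a set of positive measure. Explicit
predictors and recovery kernels under size conditions on the spectrum were
given in \cite{D12,D16}.

Dokuchaev \cite{D23} carried transfer functions and spectrum degeneracy over to
$\ell_\infty$, where the spectrum is a pseudo-measure. Theorem 3 of \cite{D23}
gives recoverability for a spectral gap with non-empty interior. Theorem 4 of
\cite{D23} concerns prediction under a single point degeneracy with the
particular profile $\exp(-c|e^{i\o}-e^{i\widehat\o}|^{-q})$, $q>1$. The
$\ell_2$ theory suggests two improvements: to allow any transfer function lying
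below this profile, and to allow any transfer function vanishing on a set of
positive measure.

We show that both improvements are impossible. More generally, a condition
$|w|\le\rho$ with a continuous $\rho$ never ensures recovery of a single value,
unless $\rho$ vanishes on an interval (Theorem \ref{Th1}). The worst case error
is bounded from below by an absolute constant. We also show that a zero set of
positive measure ceases to be sufficient as soon as $\ell_2$ is replaced by
$\ell_p$ with $p>2$ (Theorem \ref{Th2}).

The closest earlier work known to us is that of Makarov \cite{Mak}. He
described the sets on which a smooth function can vanish while generating a
simply invariant subspace for the shift. Section \ref{SecInv} recalls his
results and solves this problem for the Wiener algebra. Lev and Olevskii
\cite{LO} proved that completeness of translates in $\ell_r$, $1<r<2$, is not
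determined by the zero set of the Fourier transform. Le Manach \cite{LM} proved
that, for one-sided translates, the zero set and the logarithmic integral
together do not determine it either. Our question is about minimality of
translates. We are not aware of an earlier example of a sequence from $\ell_1$
that has a bounded convolution inverse and whose Fourier transform vanishes on
a set of positive measure.

Two known devices are used. The first is the integrals
$\int t^ke^{it\varphi}dt$ from Malliavin's disproof of spectral synthesis
\cite{Mal}; see also \cite{Kah}. The second is the use of narrow bumps at
rapidly growing frequencies, which comes from the construction of sets of
uniqueness of positive measure \cite{Katz,HK}; see \cite{LP} for recent results.
Malliavin's method gives a multiple of $w$ that is supported on the zero set of
$w$. The new step is a telescoping product that assembles infinitely many such
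singular multiples into an ordinary function.

\subsection*{Some notations}
Let $\TT=\R/2\pi\ZZ$, identified with $[-\pi,\pi]$. The Lebesgue measure is
denoted by $\mes$, and indicators by $\Ind$. Means and $L_p$-norms refer to the
normalized measure. The letter $C$ stands for constants that may change from
line to line.

For a function or a formal Fourier series $F$, let $[F]_p$ be the $\ell_p$-norm
of its Fourier coefficients. The mean of a series is its constant term. The
Wiener algebra $\A$ has the norm $[\cdot]_1$, and its dual $\A^*$ has the norm
$[\cdot]_\infty$.

As in \cite{D23}, the spectrum of $x\in\ell_\infty$ is
$\F x=\sum_tx(t)e^{-i\o t}\in\A^*$, so that
$x(t)=\langle\F x,e^{i\cdot t}\rangle$. For $w\in\A$ and $Y\in\A^*$, the
product is defined by $\langle wY,f\rangle=\langle Y,wf\rangle$. The unit
impulse $\Ind_{\{t=0\}}$ has the spectrum $1$.

\section{Spectrum degeneracy generated by a transfer function}
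\begin{definition}
For $w\in\A$, let $\X(w)$ be the set of signals $x$ such that $\F x=w\F y$ for
some $y\in\ell_\infty$. Let $\X_1(w)$ be the subset obtained from the inputs
with $\|y\|_{\ell_\infty}\le1$.
\begin{itemize}
\item[(i)] The class $\X(w)$ is predictable if, for any $\e>0$, there are
numbers $h_1,\dots,h_n$ such that $|x(t)-\sum_{k=1}^nh_kx(t-k)|\le\e$ for all
$t\in\ZZ$ and $x\in\X_1(w)$.
\item[(ii)] The class $\X(w)$ is recoverable if any two of its signals that
coincide for all $t\ne0$ also coincide at $t=0$.
\end{itemize}
\end{definition}
A predictable class is recoverable.

These classes describe the degeneracies studied in \cite{D23}. If $w$ vanishes
on an interval, then this interval is a spectral gap for all $x\in\X(w)$.
Next, let $c>0$, $q>1$, $\widehat\o\in\TT$, and
\[
d(\o)=|e^{i\o}-e^{i\widehat\o}|^q,\qquad G_\nu=e^{c/(d+\nu)},\qquad
\rho_c=e^{-c/d}.
\]
The class $\X_{\widehat\o}$ in Theorem 4 of \cite{D23} consists of the signals
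with $\sup_{0<\nu<1}[G_\nu\F x]_\infty<\infty$.

\begin{proposition}\label{P1}
(i) $\X(\rho_{2c})\subset\X_{\widehat\o}\subset\X(\rho_c)$.

(ii) If $w\in\A$ vanishes on an interval, then $\X(w)$ is predictable.
\end{proposition}
Intervals are always assumed to have positive length. Statement (ii) is known,
and a short proof is included for completeness.

\section{Limits for data recovery and prediction}
\subsection{Degeneracy of a prescribed size}
\begin{theorem}\label{Th1}
There is an absolute constant $C_0$ with the following property. Let
$\e\in(0,1)$, and let $\rho:\TT\to[0,\infty)$ be a continuous function that
does not vanish identically on any interval. Then there exist $w\in\A$ and
$y\in\ell_\infty$ such that
\[
0\le w\le\rho,\qquad w\,\F y=1.
\]
In addition, $[w]_1\le1$, $\mes\{w\ne0\}<\e$, $\|y\|_{\ell_\infty}\le C_0$, and
$y(t)\to0$ as $|t|\to\infty$.
\end{theorem}

For this $w$, the class $\X(w)$ contains all of $\ell_1$. The two signals
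$\pm C_0^{-1}\Ind_{\{t=0\}}$ belong to $\X_1(w)$ and coincide for $t\ne0$.
Hence any recovery rule $\Phi$, linear or not, satisfies
\begin{equation}\label{lower}
\sup_{x\in\X_1(w)}\bigl|x(0)-\Phi(x|_{\ZZ\setminus\{0\}})\bigr|\ge 1/C_0 .
\end{equation}
For comparison, the rule $\Phi=0$ has error at most $1$.

\begin{corollary}\label{C1}
For a continuous $\rho:\TT\to[0,\infty)$, the following are equivalent:
\begin{itemize}
\item[(i)] $\rho$ vanishes on an interval;
\item[(ii)] $\X(w)$ is predictable for every $w\in\A$ with $|w|\le\rho$;
\item[(iii)] $\X(w)$ is recoverable for every $w\in\A$ with $|w|\le\rho$.
\end{itemize}
\end{corollary}

\begin{example}{\rm
Take $\rho=\rho_{2c}$, or $\rho=\exp(-\exp(1/d))$. Then (\ref{lower}) holds for
a filter that suppresses the frequencies near $\widehat\o$ more strongly than
the profile in Theorem 4 of \cite{D23}. This does not contradict that theorem.
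It shows that, for bounded inputs, the inequality $|w|\le\rho$ does not imply
$\X(w)\subset\X(\rho)$.}
\end{example}

\subsection{Inputs from $\ell_p$}
If $w\F y=1$ with $y\in\ell_2$, then $w\ne0$ almost everywhere. The exponent
$2$ here cannot be increased.

\begin{theorem}\label{Th2}
For any $\e\in(0,1)$, there exist an even non-negative $w\in\A$ and a real
signal $y\in\bigcap_{p>2}\ell_p$ such that $\mes\{w\ne0\}<\e$ and $w\,\F y=1$.
\end{theorem}

By duality, the translates of the impulse response of this filter form a
minimal system in $\ell_r$ for every $r\in[1,2)$. In $\ell_2$, each of them
lies in the closed span of the preceding ones.

The next statement shows that Theorems \ref{Th1} and \ref{Th2} cannot be
merged: for a finite $p$, the majorant $\rho$ cannot be arbitrary.

\begin{proposition}\label{P2}
Let $2<p<\infty$ and $w\in\A$. If $|w(\o)|\le C|\o-\widehat\o|^{(p-1)/2}$ near
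some point $\widehat\o$, then there is no $y\in\ell_p$ with $w\,\F y=1$.
\end{proposition}

\subsection{Sets of simple invariance}\label{SecInv}
Let $z=e^{i\o}$. A closed set $K\subset\TT$ is a set of simple invariance for a
function space if the space contains a function $f$ such that $f|_K=0$ and
$z^{-1}f$ is not in the closed span of $\{z^nf\}_{n\ge0}$. Makarov \cite{Mak}
proved that these are the Carleson sets for $C^\infty$; the sets of measure
zero for $C^n$, for the Sobolev spaces with a finite exponent, and for the
separable H\"older spaces; and the nowhere dense sets for the non-separable
H\"older spaces. The algebra $\A$, although separable, falls in the last group.

\begin{corollary}\label{C2}
A closed set $K\subset\TT$ is a set of simple invariance for $\A$ if and only
if it is nowhere dense.
\end{corollary}

\section{Proofs}
We use the following classical facts; see \cite{Kah,Zyg}. A Lipschitz function
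$f$ on $\TT$ satisfies
\begin{equation}\label{carl}
[f]_1\le\|f\|_{L_2}+C\bigl(\|f\|_{L_2}\|f'\|_{L_2}\bigr)^{1/2}.
\end{equation}
By van der Corput's lemma, the following functions of $\o\in[-\pi,\pi]$ satisfy
\begin{equation}\label{vdc}
[\cos(M^2\o^2)]_\infty\le C/M,\qquad [e^{it\cos\o}]_\infty\le C|t|^{-1/3}.
\end{equation}
Finally, Fej\'er's lemma states that, for $a\in L_1(\TT)$ and
$h\in L_\infty(\TT)$, the mean of $a(\o)h(N\o)$ tends to the product of the
means of $a$ and $h$ as $N\to\infty$.

\medskip
{\em Proof of Proposition \ref{P1}}. The function $d$ is Lipschitz, and
$e^{-c/s}$ is smooth for $s\ge0$. Hence $1/G_\nu\to\rho_c$ as $\nu\to0$ in the
Lipschitz norm, and so in $\A$. If $x\in\X_{\widehat\o}$, then
$\F x=\rho_cY$ for a weak* cluster point $Y$ of $G_\nu\F x$. Further, the
derivative of $\exp(-2c/s+c/(s+\nu))$ is bounded in modulus by
$3cs^{-2}e^{-c/s}$. Hence $\sup_\nu[\rho_{2c}G_\nu]_1<\infty$, and (i) follows.

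For (ii), take a smooth $v$ that vanishes on an interval and satisfies $vw=w$.
By Runge's theorem, there is a polynomial $P$ such that $P(0)=1$ and
$|P(e^{-i\o})|\le1/2$ on the support of $v$. By (\ref{carl}),
\begin{equation}\label{runge}
[wP(e^{-i\cdot})^n]_1\le[w]_1\,[vP(e^{-i\cdot})^n]_1\le Cn2^{-n}.
\end{equation}
Write $P(\zeta)^n=1-\sum_{k\ge1}h_k\zeta^k$. The left hand side of
(\ref{runge}) bounds the error of the predictor $\{h_k\}$ on $\X_1(w)$. $\Box$

\medskip
Both theorems will be proved on the torus $\TT^\infty$ with coordinates
$s_1,s_2,\dots$, and then transferred to $\TT$. The norms $[\cdot]_p$ and the
algebra $\A(\TT^\infty)$ are defined as before, and $[WF]_p\le[W]_1[F]_p$. If
two formal series depend on disjoint sets of coordinates, then their product is
well defined, and $[F_1F_2]_p=[F_1]_p[F_2]_p$. Given positive integers $N_l$
and points $\theta_l\in\TT$, we write
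\[
F^\sharp(\o)=F(N_1\o-\theta_1,\,N_2\o-\theta_2,\dots).
\]
We have $[W^\sharp]_1\le[W]_1$. Let $\lambda_k=\lceil k/2\rceil^{-2}$ for
$k\ge1$, so that each value occurs twice.

The first lemma is a version of Malliavin's construction. Let
\[
r_k(s)=\max\bigl(-1,\min(1,2\sqrt k\cos s)\bigr),
\]
and let $m_k$ be the multiple of $\Ind_{\{|r_k|=1\}}$ with mean $1$. For
$\xi=(\xi_1,\xi_2,\dots)\in\TT^\infty$, set
\[
\varphi(\xi)=\sum_k\lambda_kr_k(\xi_k),\qquad
\psi(\xi)=\varphi(\xi)^2+\sum_k\lambda_k\bigl(1-r_k(\xi_k)^2\bigr)\ge0 .
\]
By (\ref{carl}), $[r_k]_1+[r_k^2]_1\le C\sqrt k$. Hence
$\varphi,\psi\in\A(\TT^\infty)$.

\begin{lemma}\label{L1}
There exist series $\Gamma$ and $\Lambda$ such that
\[
\psi\Lambda=\Gamma,\qquad \psi\Gamma=0,
\]
and the mean $\gamma$ of $\Gamma$ is positive. They belong to the
$[\cdot]_\infty$-closed span of the finite products $\prod_{k\le n}h_k(\xi_k)$
with $h_k\in\{m_k,r_km_k\}$.
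\end{lemma}

{\em Proof of Lemma \ref{L1}}. The functions $m_k$ have mean $1$,
$[m_k]_\infty=1$, and $[m_k-1]_\infty\to0$. Hence the product
$\mu=\prod_km_k(\xi_k)$ converges in $[\cdot]_\infty$. In the same norm,
\[
\mu_t:=e^{it\varphi}\mu=\lim_{n\to\infty}\prod_{k\le n}
\bigl(m_k\cos(t\lambda_k)+i\,r_km_k\sin(t\lambda_k)\bigr)(\xi_k).
\]
The function $m_k$ has only even frequencies, $r_km_k$ has only odd
frequencies, and both have $L_1$-norm $1$. Therefore the $k$th factor has mean
$\cos(t\lambda_k)$ and norm at most
$\max(|\cos(t\lambda_k)|,|\sin(t\lambda_k)|)$. For large $|t|$, there are at
least $\sqrt{|t|}$ indices with $1/8\le|t|\lambda_k\le1/2$. Hence
$[\mu_t]_\infty\le C(\cos\frac18)^{\sqrt{|t|}}$. The derivative
$\mu_t'=i\varphi\mu_t$ satisfies a bound of the same form. Set
\[
\Gamma=\int_\R\mu_t\,dt,\qquad \Lambda=-\frac12\int_\R t^2\mu_t\,dt .
\]
Integration by parts gives $\varphi\Gamma=0$ and $\varphi^2\Lambda=\Gamma$.
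Since $(1-r_k^2)m_k=0$, we have $\psi\mu_t=\varphi^2\mu_t$, and the two
identities follow. Finally, $\gamma=\int_\R\prod_{n\ge1}\cos^2(t/n^2)\,dt>0$.
$\Box$

\begin{lemma}\label{L2}
Let $\HH$ be a finite-dimensional space of Riemann integrable functions on
$\TT$, and let $B,\eta>0$. Then all sufficiently large $N$ have the following
property. If $\E\subset L_1(\TT)$ is any linear space on which
$\|h\|_{L_1}\le B[h]_\infty$, then
\[
[F(\o,N\o-\theta)]_\infty\le(1+\eta)[F]_\infty\qquad
\hbox{for all } F\in\HH\otimes\E,\ \theta\in\TT .
\]
\end{lemma}

{\em Proof of Lemma \ref{L2}}. Functions equal almost everywhere are
identified. Fix a basis $\{a_k\}$ of $\HH$, and write
$F(\o,s)=\sum_ka_k(\o)h_k(s)$. Equivalence of norms on $\HH$, applied to each
Fourier coefficient in $s$, gives $\sum_k[h_k]_\infty\le C[F]_\infty$, where
$C$ depends only on the basis. Hence $\sum_k\|h_k\|_{L_1}\le CB[F]_\infty$.

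By Riemann integrability, there are trigonometric polynomials $P_k$ and $T$
such that $|a_k-P_k|\le T$ and the mean of $T$ is less than $\eta/(2CB)$. Let
$N$ exceed twice their degrees, and let $F_0=\sum_kP_k(\o)h_k(s)$. The map
$(n,n')\mapsto n+n'N$ is injective for $|n|<N/2$. So the substitution
$s=N\o-\theta$ preserves $[F_0]_\infty$. The mean of $T(\o)|h_k(N\o-\theta)|$
equals the product of the means of $T$ and $|h_k|$. Hence the $L_1$-norm of
$F-F_0$ is at most $\eta[F]_\infty/2$, both before and after the substitution.
The lemma follows. $\Box$

\medskip
{\em Proof of Theorem \ref{Th1}}. All constants $C$ in this proof are absolute.
Split the coordinates $s_l$ into infinitely many infinite blocks. Denote the
coordinates of the $j$th block, in their order of appearance, by
$\alpha_j,\beta_j,\xi_{j,1},\xi_{j,2},\dots$, and let
$\xi_j=(\xi_{j,k})_{k\ge1}$.

\smallskip
{\em Step 1: an identity on $\TT^\infty$.} Let $M_j$ and $Q_j$ be integers, to
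be selected in Step 2, such that
\begin{equation}\label{MQ}
M_j\ge M_0,\qquad Q_j\ge2^{j+2}M_j/\e .
\end{equation}
Here $M_0$ is a large absolute constant. Let $u(s)=\sqrt{1-s^2}$ for $|s|<1$,
and $u(s)=0$ otherwise. For $\alpha_j,\beta_j\in[-\pi,\pi]$, set
\[
u_j=u(Q_j\alpha_j),\qquad e_j=\Ind_{\{u_j=0\}},\qquad g_j=Q_j(1-e_j),\qquad
b_j=\cos(M_j^2\beta_j^2).
\]
With $\kappa=1/(2[\Gamma]_\infty)$, define
\begin{align*}
W_j&=j^{-2}M_j^{-1}\,u_j\,(2+b_j)\,\psi(\xi_j),\\
\Lambda_j&=\kappa j^2M_j\,g_j\,b_j\,\Lambda(\xi_j),\\
\Gamma_j&=\kappa\,g_ju_j\,(2+b_j)b_j\,\Gamma(\xi_j).
\end{align*}
By Lemma \ref{L1},
\begin{equation}\label{rel}
W_j\Lambda_j=\Gamma_j,\qquad W_j\Gamma_j=0,\qquad W_je_j=0 .
\end{equation}
The Fourier transform of $u$ is $O((1+|t|)^{-3/2})$, so $[u_j]_1\le C$. By
(\ref{carl}) and (\ref{vdc}), $[b_j]_1\le CM_j$ and $[b_j]_\infty\le C/M_j$.
Also, $\|g_j\|_{L_1}=1/\pi$. Hence
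\begin{equation}\label{sizes}
[W_j]_1\le Cj^{-2},\qquad [\Lambda_j]_\infty\le Cj^2,\qquad
0\le W_j\le 3[\psi]_1\,j^{-2}M_j^{-1}(1-e_j).
\end{equation}
Thus a large $M_j$ makes $W_j$ uniformly small without affecting the first two
bounds.

The non-negative function $g_ju_j$ has mean $1/4$. The function $(2+b_j)b_j$ is
bounded by $3$ and has mean $1/2+O(1/M_j)$. So, for a large $M_0$, we have
$[\Gamma_j]_\infty\le1/2$, and the mean of $\Gamma_j$ lies in
$[\kappa\gamma/16,1/2]$. Considering the constant term and the other
coefficients separately, we get $[1-\Gamma_j]_\infty\le1-\kappa\gamma/16$.
Since $[1-e_j]_\infty\le1/Q_j$, a further increase of $M_0$ gives
\begin{equation}\label{contr}
[e_j-\Gamma_j]_\infty\le1-\kappa\gamma/32<1 .
\end{equation}

Let $E_j=\prod_{l>j}e_l$ for $j\ge0$. These products converge in $L_1$, and
$[E_j]_\infty\le1$. Set
\[
W=\sum_{j\ge1}W_j,\qquad
S=\sum_{j\ge1}\Bigl(\prod_{l<j}(e_l-\Gamma_l)\Bigr)\Lambda_jE_j,\qquad
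R_j=\Bigl(\prod_{l\le j}(e_l-\Gamma_l)\Bigr)E_j .
\]
The factors in each product depend on different blocks. By (\ref{sizes}) and
(\ref{contr}), the two series converge absolutely, $[W]_1\le C$,
$[S]_\infty\le C$, and $[R_j]_\infty\to0$. By (\ref{rel}), the $j$th term of
$S$ is annihilated by every $W_l$ with $l\ne j$. Therefore
\begin{equation}\label{WS}
WS=\sum_{j\ge1}\Bigl(\prod_{l<j}(e_l-\Gamma_l)\Bigr)\Gamma_jE_j
=\sum_{j\ge1}(R_{j-1}-R_j)=E_0 .
\end{equation}

{\em Step 2: selection of the parameters.} Assign to each coordinate $s_l$ the
space $\E_l$ spanned by
\[
1,\,g_j,\,g_ju_j,\,g_ju_j^2\ \ (s_l=\alpha_j);\qquad
1,\,b_j,\,b_j^2,\,b_j^3\ \ (s_l=\beta_j);\qquad
1,\,r_k,\,r_k^2,\,m_k,\,r_km_k\ \ (s_l=\xi_{j,k}).
\]
Each $\E_l$ is finite-dimensional, so it satisfies the assumption of Lemma
\ref{L2} with some $B$.

For $s_l=\alpha_j$, this $B$ can be taken independent of $Q_j$. Indeed, any
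$h\in\E_l$ has the form $a+Q_jP(Q_j\alpha_j)$, where $a$ is a constant and $P$
is in the span of $\Ind_{(-1,1)},u,u^2$. The Fourier coefficient of $h$ at
$nQ_j$ equals that of $a+P$ at $n$. Since $P$ vanishes outside $(-1,1)$, the
expression $[a+P]_\infty$ is a norm on the fixed four-dimensional space of
pairs $(a,P)$. Hence
\[
\|h\|_{L_1}\le|a|+\|P\|_{L_1}\le C[a+P]_\infty\le C[h]_\infty .
\]

We now select $N_l$ and $\theta_l$ successively. At the $l$th stage, take $N_l$
so large that Lemma \ref{L2} applies with $\eta=2^{-l}$,
$\HH=(\E_1\otimes\dots\otimes\E_{l-1})^\sharp$, and the constant $B$ of $\E_l$.
For $l=1$, the space $\HH$ consists of constants. The other choices depend on
the type of the coordinate.

\begin{itemize}
\item Let $s_l=\alpha_j$. As shown above, $N_l$ can be fixed before $Q_j$. The
compact set $\{\rho=0\}$ is nowhere dense, and so is its image under
$\o\mapsto N_l\o$. Take $\theta_l$ outside this image. By compactness, there is
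$\eta_j>0$ such that $\rho(\o)\ge\eta_j$ whenever
${\rm dist}(N_l\o,\theta_l)\le\eta_j$. Choose $M_j\ge6[\psi]_1/\eta_j$, and then
$Q_j\ge1/\eta_j$, subject to (\ref{MQ}). By (\ref{sizes}), whatever the later
choices are,
\begin{equation}\label{maj}
0\le W_j^\sharp\le\rho/(2j^2).
\end{equation}

\item Let $s_l=\beta_j$. Then $M_j$, and hence $\E_l$, is already known. Take
$\theta_l=0$.

\item Let $s_l=\xi_{j,k}$. Take $\theta_l=0$. Define
\[
a_{j,0}=u_j^{-1}\Ind_{\{u_j>0\}},\qquad
a_{j,k}=a_{j,k-1}\Ind_{\{|r_k(\xi_{j,k})|>1/2\}} .
\]
We have $\|a_{j,0}^\sharp\|_{L_1}=1/(2Q_j)$, and the last indicator has mean at
most $1-1/(2\pi\sqrt k)$. By Fej\'er's lemma, $N_l$ can be increased so that
\begin{equation}\label{ajk}
\|a_{j,k}^\sharp\|_{L_1}\le
\Bigl(1-\frac1{7\sqrt k}\Bigr)\|a_{j,k-1}^\sharp\|_{L_1}.
\end{equation}
\end{itemize}

{\em Step 3: transfer to $\TT$.} Let $V_l=\E_1\otimes\dots\otimes\E_l$ and
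$V=\bigcup_lV_l$. For $F\in V_l$, the Fourier coefficients $F_n$ in the variable
$s_l$ belong to $V_{l-1}$, and $[F_n]_\infty\le[F]_\infty$. By Lemma \ref{L2},
$[F^\sharp]_\infty\le(1+2^{-l})\sup_n[F_n^\sharp]_\infty$. Induction on $l$
gives
\begin{equation}\label{transfer}
[F^\sharp]_\infty\le3[F]_\infty,\qquad F\in V .
\end{equation}

By construction, $W$ is the $[\cdot]_1$-limit of finite sums $W_{(n)}$ of finite
products with one factor for each coordinate. According to the type of the
coordinate, these factors are multiples of elements of
\[
\{1,u_j\},\qquad\{1,b_j\},\qquad\{1,r_k,r_k^2\}.
\]
Similarly, $S$ is the $[\cdot]_\infty$-limit of such sums $S_{(n)}$ with factors
from
\[
\{1,g_j,g_ju_j\},\qquad\{1,b_j,b_j^2\},\qquad\{1,m_k,r_km_k\}.
\]
Since $u_j=g_ju_j/Q_j$ and $r_k^2m_k=m_k$, both $S_{(n)}$ and $W_{(n)}S_{(n)}$
belong to $V$. By (\ref{transfer}), the functions $S_{(n)}^\sharp$ converge in
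the norm of $\A^*$ to some $Y_0$ with $[Y_0]_\infty\le C$. By (\ref{WS}) and
(\ref{transfer}),
\[
\Bigl[W_{(n)}^\sharp S_{(n)}^\sharp-\prod_{j\le n}e_j^\sharp\Bigr]_\infty\to0 .
\]
Let $w=W^\sharp$ and $D=\bigcap_j\{u_j^\sharp=0\}$. Passing to the limit, we
obtain
\begin{equation}\label{ind}
wY_0=\Ind_D .
\end{equation}
The function $w$ vanishes on $D$, and
$\mes(\TT\setminus D)\le\sum_j2/Q_j<\e$. By (\ref{maj}), $0\le w\le\rho$.

\smallskip
{\em Step 4: the complement of $D$.} Let $Y_1=1/w\in(0,\infty]$ outside $D$, and
$Y_1=0$ on $D$. At a point outside $D$, some $u_j^\sharp$ is positive. If $k$ is
the first index with $|r_k(\xi_{j,k})|\le1/2$, then
$\psi(\xi_j)\ge3\lambda_k/4$. Since $w\ge W_j^\sharp$, it follows that
\[
Y_1\le C\sum_{j\ge1}j^2M_j\sum_{k\ge1}k^2a_{j,k-1}^\sharp .
\]
If there is no such index $k$, then the right hand side is infinite, and the
inequality still holds. By (\ref{ajk}) and (\ref{MQ}),
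\[
\|Y_1\|_{L_1}\le C\sum_j\frac{j^2M_j}{Q_j}\sum_kk^2e^{-\sqrt k/7}\le C .
\]
Hence $wY_1=1-\Ind_D$ almost everywhere. Together with (\ref{ind}), this gives
$w\F y=1$ for $y=\F^{-1}(Y_0+Y_1)$, and $\|y\|_{\ell_\infty}\le C$. Since
$Y_0+Y_1$ is a norm limit in $\A^*$ of integrable functions, $y(t)\to0$ as
$|t|\to\infty$. It remains to divide $w$, and multiply $y$, by
$\max(1,[w]_1)\le C$. $\Box$

\medskip
{\em Proof of Corollaries \ref{C1} and \ref{C2}}. In Corollary \ref{C1}, (i)
implies (ii) by Proposition \ref{P1}, (ii) implies (iii), and (iii) implies (i)
by Theorem \ref{Th1}.

Let $K$ be closed and nowhere dense. Apply Theorem \ref{Th1} to a continuous
$\rho\ge0$ with the zero set $K$. Then $w|_K=0$ and
$\langle\F y,z^nw\rangle=\Ind_{\{n=0\}}$. So $z\F y$ separates $z^{-1}w$ from
$\{z^nw\}_{n\ge0}$. Conversely, let $w\in\A$ vanish on an interval. By
(\ref{runge}) with $\o$ replaced by $-\o$, the function $w$ is in the closed
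span of $\{z^nw\}_{n\ge1}$. $\Box$

\medskip
Theorem \ref{Th2} requires a different transfer lemma. Let $p_n=2+1/n$. For
$F\in C(\TT^\infty)$, set
\[
\|F\|_{(n)}=\sup_{s_1,\dots,s_n}\,[F(s_1,\dots,s_n,\cdot)]_{p_n},\qquad n\ge1,
\]
where the Fourier coefficients are taken in the remaining coordinates. Then
\begin{equation}\label{props}
\|F\|_{(n)}\le\sup|F|,\qquad \|WF\|_{(n)}\le[W]_1\|F\|_{(n)},\qquad
\|F_1F_2\|_{(n)}\le\|F_1\|_{(n)}\|F_2\|_{(n)} .
\end{equation}
The first bound follows from Parseval's identity. In the last one, $F_1$ and
$F_2$ depend on disjoint sets of coordinates. Let $\B$ be the Fr\'echet space
obtained by completing $C(\TT^\infty)$ with respect to these norms.
Trigonometric polynomials are dense in $\B$, and both kinds of products in
(\ref{props}) extend by continuity.

\begin{lemma}\label{L3}
Let $W\in\A(\TT^\infty)$, $S\in\B$, and $WS=1$. Then, for $\theta_l=0$ and
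suitable $N_l$, there exists $y\in\bigcap_{p>2}\ell_p$ such that
$W^\sharp\F y=1$.
\end{lemma}

{\em Proof of Lemma \ref{L3}}. Choose trigonometric polynomials
$W_{(n)}\to W$ in $\A(\TT^\infty)$ and $S_{(n)}\to S$ in $\B$ such that
\[
\|S_{(n+1)}-S_{(n)}\|_{(n)}\le2^{-n},\qquad
\|W_{(n)}S_{(n)}-1\|_{(n)}\le2^{-n}.
\]
Let $D_n$ be an increasing sequence that bounds the degrees of these two
polynomials in every coordinate. Take $N_{l+1}>2D_l(N_1+\dots+N_l)$ for all $l$.

Let $F$ be one of the two polynomials with the index $n$, and let $p=p_n$. Write
$F=\sum_\chi F_\chi(s_1,\dots,s_n)\chi$, where $\chi$ runs over the characters
of the remaining coordinates. Consider two frequencies of $F$ whose last
differing coordinate is $l+1>n$. After the substitution, they differ by at least
$N_{l+1}-2D_n(N_1+\dots+N_l)>0$. So the functions $(F_\chi\chi)^\sharp$ have
disjoint spectra. By Parseval's identity and Minkowski's inequality in
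$\ell_{p/2}$,
\[
[F^\sharp]_p^2\le\Bigl(\sum_\chi\|F_\chi^\sharp\|_{L_2}^p\Bigr)^{2/p}
\le\frac1{2\pi}\int_\TT\Bigl(\sum_\chi|F_\chi^\sharp(\o)|^p\Bigr)^{2/p}d\o
\le\|F\|_{(n)}^2 .
\]
Any fixed $p>2$ exceeds $p_n$ for large $n$. Hence, in each norm $[\cdot]_p$
with $p>2$, the sequence $S_{(n)}^\sharp$ converges, and
$W_{(n)}^\sharp S_{(n)}^\sharp\to1$. Take $\F y=\lim_nS_{(n)}^\sharp$. $\Box$

\medskip
{\em Proof of Theorem \ref{Th2}}. The notations of the proof of Theorem
\ref{Th1} are now redefined. Split the coordinates into blocks
$\alpha_j,\xi_{j,1},\xi_{j,2},\dots$, $j\ge1$, each listed in its order of
appearance. Let
\[
\delta_j=\frac{\delta}{j\log^2(j+1)},\qquad \kappa_j=\frac{\log(j+1)}j\le\log2,
\]
where $\delta>0$ is such that $4\sum_j\delta_j<\e$. Let $u_j(\alpha_j)$ be the
trapezoid function equal to $1$ on $[-\delta_j,\delta_j]$ and to $0$ outside
$[-2\delta_j,2\delta_j]$; then $[u_j]_1\le3$. Let $g_j(\alpha_j)$ be the
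triangle function with the support $[-\delta_j,\delta_j]$ and mean $1$. Set
\[
\varphi_j=\sum_k\lambda_k\cos\xi_{j,k},\qquad f_j=j^{-2}u_j\varphi_j,\qquad
f=\sum_jf_j\in\A(\TT^\infty).
\]
We will find $S\in\B$ such that $f^2S=1$. Below, $C_n$ denotes constants that
depend only on $n$ and $\delta$.

\smallskip
{\em Step 1: elements annihilated by $f_j$.} By (\ref{vdc}) and Parseval's
identity, $[e^{it\cos\o}]_p\le C|t|^{-(1-2/p)/3}$ for $p>2$. The coordinates
$\xi_{j,k}$ with $k>n$ are not among $s_1,\dots,s_n$. Apply this bound to
sufficiently many of the corresponding factors of $e^{it\varphi_j}$, and apply
(\ref{props}) to the product of the other factors. We obtain, uniformly in $j$,
\begin{equation}\label{decay}
\|e^{it\varphi_j}\|_{(n)}\le C_n(1+|t|)^{-4}.
\end{equation}
The mean of $e^{it\varphi_j}$ is $\prod_{k\ge1}J_0(t/k^2)^2\ge0$, where $J_0$ is
the Bessel function. Let $\gamma>0$ be its integral over $t\in\R$, and let
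\[
\Gamma_j=\kappa_j\gamma^{-1}g_j\int_\R e^{it\varphi_j}dt\in\B .
\]
We have $\varphi_j\Gamma_j=0$, since $i\varphi_je^{it\varphi_j}$ is the
derivative of the integrand. Hence $f_j\Gamma_j=0$, and
$e^{i\sigma f_j}\Gamma_j=\Gamma_j$ for all $\sigma\in\R$.

\smallskip
{\em Step 2: decay of the products.} Let us show that
\begin{equation}\label{prod}
\prod_{l<j}\,\sup_{\sigma\in\R}\|e^{i\sigma f_l}-\Gamma_l\|_{(n)}
\le C_ne^{-(\log j)^2/2}.
\end{equation}
Each factor is finite by (\ref{props}). For all but finitely many $l$, the $l$th
block contains none of $s_1,\dots,s_n$, and then the norm in (\ref{prod}) is
$[\cdot]_p$ with $p=p_n$. Consider these $l$.

The function $e^{i\sigma f_l}-1$ is bounded by $2$ and is supported on a set of
normalized measure at most $\delta_l$. So its mean is $O(\delta_l)$, and
$[e^{i\sigma f_l}-1]_p^p\le C\delta_l$. The mean of $\Gamma_l$ is $\kappa_l$.
Since $[g_l]_p^p\le[g_l]_2^2\le C/\delta_l$, we have
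$[\Gamma_l]_p^p\le C_n\kappa_l^p/\delta_l$. Separating the constant term, we get
\[
[e^{i\sigma f_l}-\Gamma_l]_p^p\le(1-\kappa_l)^p
+C_n\bigl(\delta_l+\kappa_l^p/\delta_l\bigr).
\]
The last term is summable in $l$, because $p>2$. Hence the product in
(\ref{prod}) is at most $C_n\prod_{l<j}(1-\kappa_l)$. Since
$\sum_{l<j}\kappa_l\ge(\log j)^2/2$, this gives (\ref{prod}).

Let $R_j=\prod_{l\le j}(1-\Gamma_l)$, with $R_0=1$. By (\ref{prod}),
$R_j\to0$ in $\B$. Therefore
\begin{equation}\label{tele}
\sum_{j\ge1}\Gamma_jR_{j-1}=\sum_{j\ge1}(R_{j-1}-R_j)=1 .
\end{equation}

{\em Step 3: division by $f^2$.} Let
$\Psi_j(t,\sigma)=e^{i\sigma j^2f}\,g_je^{it\varphi_j}R_{j-1}$. Since $u_j=1$ on
the support of $g_j$, Step 1 gives
\[
\Psi_j(t,\sigma)=\prod_{l<j}\bigl(e^{i\sigma j^2f_l}-\Gamma_l\bigr)\cdot
g_je^{i(t+\sigma)\varphi_j}\cdot\exp\Bigl(i\sigma j^2\sum_{l>j}f_l\Bigr).
\]
The factors depend on disjoint sets of coordinates, and the last one has modulus
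$1$. By (\ref{props}), (\ref{decay}) and (\ref{prod}),
\[
\|\Psi_j(t,\sigma)\|_{(n)}\le
C_n\delta_j^{-1}e^{-(\log j)^2/2}\,(1+|t|+|\sigma|)^{-4}
\qquad\hbox{for } t\sigma>0 .
\]
Hence the integrals
\[
S_j=-\kappa_j\gamma^{-1}j^4\iint_{t\sigma>0}|\sigma|\,\Psi_j(t,\sigma)\,
d\sigma\,dt
\]
and the series $S=\sum_jS_j$ converge absolutely in every norm of $\B$.

We have $\partial_\sigma\Psi_j=ij^2f\Psi_j$. So $\partial_\sigma\Psi_j$ decays
in $(t,\sigma)$ at the same rate as $\Psi_j$, and
$\partial_\sigma^2\Psi_j=-j^4f^2\Psi_j$. For a fixed $t\ne0$, integrate by parts
over the half-line where $\sigma$ has the sign of $t$. This gives
\[
f^2S_j=\kappa_j\gamma^{-1}\iint_{t\sigma>0}|\sigma|\,\partial_\sigma^2\Psi_j\,
d\sigma\,dt
=\kappa_j\gamma^{-1}\int_\R\Psi_j(t,0)\,dt=\Gamma_jR_{j-1}.
\]
By (\ref{tele}), $f^2S=1$.

Apply Lemma \ref{L3} with $W=f^2$. The function $w=(f^\sharp)^2$ is even and
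non-negative. It vanishes outside $\bigcup_j\{u_j^\sharp\ne0\}$, a set of measure
at most $4\sum_j\delta_j<\e$. The Fourier coefficients of $w$ are real, so $y$
can be replaced by its real part. $\Box$

\medskip
{\em Proof of Proposition \ref{P2}}. Let $g$ be the triangle function with mean
$1$ and the support $[\widehat\o-h,\widehat\o+h]$. For small $h$, we have
$[wg]_1\le C/h$ and $[wg]_2\le Ch^{(p-2)/2}$. For $p'=p/(p-1)$, H\"older's
inequality gives
\[
[wg]_{p'}\le[wg]_1^{1-2/p}\,[wg]_2^{2/p}\le C .
\]
In addition, $[wg]_\infty\le\|wg\|_{L_1}\to0$ as $h\to0$. So the coefficients of
$wg$ tend to zero weakly in $\ell_{p'}$, and $\langle\F y,wg\rangle\to0$ for any
$y\in\ell_p$. If $w\F y=1$, then $\langle\F y,wg\rangle=1$ for all $h$, which is
a contradiction. $\Box$

\section{Concluding remarks and further research}
\begin{enumerate}
\item By Corollary \ref{C1}, an extension of Theorems 3 and 4 of \cite{D23} to
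the classes $\X(w)$ without a spectral gap has to use more than a continuous
upper bound for $|w|$. The smoothness of the profile in \cite{D23} is an
additional property of this kind.

\item Let $2<p<\infty$, $w\in\A$, and $w\F y=1$ with $y\in\ell_p$. Then the zero
set of $w$ carries no non-zero function $g$ with $[g]_{p'}<\infty$, since
$g=(wg)\F y=0$ for any such $g$. Thus it is a set of uniqueness for $\ell_{p'}$
in the sense of \cite{Katz}. For $p=\infty$, Theorem \ref{Th1} shows that every
closed set satisfying this necessary condition lies in the zero set of some such
$w$. We do not know whether the same is true for a finite $p$.

\item The constant $C_0$ is at least $1$, and no attempt was made to optimize
it. It remains open whether it can be taken arbitrarily close to $1$. In that
case, no rule in (\ref{lower}) would be noticeably better than $\Phi=0$.
\end{enumerate}

\end{document}
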